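# The Price of Stationarity: Minimax Bounds for Approximate Dynamic Programming with Periodic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate dynamic programming in $\gamma$-discounted Markov Decision Processes when the evaluation errors have size $\epsilon$ under a fixed distribution that covers an optimal policy. We determine the smallest loss that any algorithm can guarantee with $K$ evaluations if it must return a policy of period $\ell$. Let $H=1/(1-\gamma)$. For $K\gtrsim H\log(1/\epsilon)$ and $\epsilon$ not exponentially small in $H$, this loss is, up to logarithmic factors,
$$H\epsilon+\min\left\{\gamma^\ell H,\ \frac{H^2}{K},\ \frac{\gamma^\ell H^3}{K}\right\}.$$
Non-stationary policies thus approach the error floor geometrically, while the best possible rate for stationary policies is $1/K$. The upper bound comes from a new multiplicative form of policy iteration, which for $\ell=1$ improves the known rate $1/\sqrt K$. We also prove the separation for learners that work directly from batches of sampled trajectories.

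## 1 Introduction

Let $\langle X,A,P,r,\gamma\rangle$ be a finite Markov Decision Process (MDP) with rewards in $[0,1]$ and $|A|\ge2$, and let $H=1/(1-\gamma)$. A *decision rule* $\pi$ maps states to distributions on actions. We use the operators
$$T_\pi v=r_\pi+\gamma P_\pi v,\qquad (Qv)(x,a)=r(x,a)+\gamma\sum_yP(y|x,a)v(y).$$
A *policy* is a sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ of decision rules, with value $v_\sigma$. It has *period* $\ell$ if $\sigma_{t+\ell}=\sigma_t$ for all $t$, and it is *stationary* if it has period 1. Let $v_*$ be the optimal value. Let $\pi_*$ be an optimal stationary deterministic policy, with kernel $P_*$ and operator $T_*$. The *loss* of $\sigma$ from an initial distribution $\rho$ is $\rho(v_*-v_\sigma)$.

Lesner and Scherrer (2013), extending Scherrer and Lesner (2012), analyzed a variant of Modified Policy Iteration (MPI) that returns a policy of period $\ell$. With evaluation errors of size $\epsilon$ in max norm, its asymptotic loss is at most $\frac{2\gamma\epsilon}{(1-\gamma)(1-\gamma^\ell)}$, and this bound is tight for their algorithm.

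Does the benefit of a long period come from the problem or from the algorithm? For the term in $\epsilon$, later work points to the algorithm. Stationary policies reach a loss of order $H\epsilon$ through regularization (Vieillard et al., 2020), residual minimization (Xie and Jiang, 2020) or cautious updates (Weisz et al., 2022). These results need the errors to be small along the policy that is returned, which a regression under a fixed distribution need not provide. We consider distributions that cover only an optimal policy, and show that the period then matters for every algorithm.

An **evaluation** is the action-value form of the evaluation step of MPI. The algorithm chooses $m\in\{0,1,\dots,\infty\}$, decision rules $\sigma_0,\dots,\sigma_{m-1}$ and a function $v:X\to[0,H]$. It receives a function $\hat q$ such that
$$e(x):=\max_a\big|\hat q(x,a)-(QT_{\sigma_0}\cdots T_{\sigma_{m-1}}v)(x,a)\big|\quad\text{satisfies}\quad\|e\|_{2,\mu}\le\epsilon. \tag{1}$$
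Here $\mu$ is a fixed distribution, and for $m=\infty$ the target is $Qv_\sigma$. The errors are otherwise arbitrary. The algorithm learns about $P$ and $r$ only through evaluations. It may randomize, and its computation and storage are unlimited. Coverage is measured by
$$C=\sup_{t\ge0}\left\|\frac{d(\rho P_*^t)}{d\mu}\right\|_{2,\mu}\ge1 .$$
Unlike the coefficients of Lesner and Scherrer (2013), $C$ involves no maximum over policies.

In this setting, Policy Search by Dynamic Programming (PSDP) starts from $u_0=0$. At step $k$ it obtains an estimate $\hat q_k$ of $Qu_{k-1}$ and takes $\pi_k$ greedy for $\hat q_k$. This defines $u_k=T_{\pi_k}\cdots T_{\pi_1}0$.

**Theorem 1** (after Bagnell et al., 2003; Scherrer, 2014). *Every policy that begins with $\pi_k,\dots,\pi_1$ has loss at most $\gamma^kH+2CH\epsilon$.*

The proof is recalled in (3) below. Convergence is geometric, but the period grows with $k$. For stationary policies, the known method under such coverage runs an experts algorithm in each state (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2019; Agarwal et al., 2021). Its optimization error after $K$ evaluations is of order $H^2\sqrt{\ln|A|/K}$.

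## 2 Main Results

Our algorithm has positive integer parameters $\ell$, $N$ and $J$. Let $h=\lceil H\rceil$ and $b_t=\gamma^{\ell-t}H$ for $0\le t\le\ell$. The algorithm first runs $N+h$ steps of PSDP and keeps only the *baseline*
$$\hat u(x)=\frac1h\sum_{k=N+1}^{N+h}\max_a\hat q_k(x,a).$$
It sets $w_t(x,a)=1$ for $0\le t<\ell$, and then performs $J$ *sweeps*, each made of two steps.

**Policy step.** For $t=\ell-1,\dots,0$, obtain an estimate $\hat f_t$ of $QT_{\sigma_{t+1}}\cdots T_{\sigma_{\ell-1}}0$, and set
$$\hat\alpha_t=\frac{\hat u-\hat f_t}{b_t},\qquad \kappa_t=(\hat\alpha_t-1)^+,\qquad \sigma_t(a|x)\propto w_t(x,a)\,e^{-\kappa_t(x,a)} .$$

**Weight step.** Let $v_t$ be the value of the policy that cycles through $\sigma_0,\dots,\sigma_{\ell-1}$ starting from $\sigma_t$, with $v_\ell=v_0$. For each $t<\ell$, obtain an estimate $\hat p_t$ of $Qv_{t+1}$, and set
$$\hat\beta_t=\frac{\hat u-\max(\hat p_t,\hat f_t)}{b_t},\qquad w_t\leftarrow w_t\,e^{-\kappa_t}\Big(1-\frac{\hat\beta_t-\kappa_t}{2}\Big).$$

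The weights stay positive because $\hat\beta_t-\kappa_t\le\hat\alpha_t-\kappa_t\le1$. The output is one of the $J$ periodic policies, chosen uniformly at random. The algorithm uses $N+h+2\ell J$ evaluations.

**Theorem 2.** *The expected loss of this algorithm is at most*
$$\frac{2\,\ell\,\gamma^\ell\ln|A|}{(1-\gamma)(1-\gamma^\ell)\,J}+\frac{20\,C\epsilon+2\gamma^N}{1-\gamma}.$$

For $\ell=1$ this gives a stationary policy with optimization error $O(H^2\ln|A|/K)$. For large $\ell$, the gains $\gamma^\ell$ and $1/J$ multiply.

Our main result is that no algorithm does substantially better than Theorems 1 and 2 together. Define
$$\Psi(K,\ell)=\min\left\{\gamma^\ell H,\ \frac{H^2}{K},\ \frac{\gamma^\ell H^3}{K}\right\}.$$

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\gamma\ge\frac12$, $0<\epsilon\le1$, $K,\ell\ge1$ and $n=\lceil\log_{|A|}(2H^2/\epsilon)\rceil$. Consider any algorithm that makes at most $K$ evaluations and returns a policy of period $\ell$. There are an MDP with action set $A$, with $\rho=\mu$ uniform and $C\le2$, and answers satisfying (1), for which the expected loss is at least*
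$$c\left(\frac{\gamma^{4n}}{n^2}\,\Psi(K,\ell)+H\epsilon\right).$$

**Corollary 1.** *Let $\gamma\ge\frac12$, $\epsilon\le\frac13$, $n\le H$ and $K\ge8\lceil H\ln(1/\epsilon)\rceil$. Let $\mathcal L(K,\ell)$ be the minimax expected loss over problems with $C\le2$. For an absolute constant $c'>0$,*
$$c'\left(\frac{\Psi(K,\ell)}{n^2}+H\epsilon\right)\le\mathcal L(K,\ell)\le32\ln^2(1/\epsilon)\ln|A|\;\Psi(K,\ell)+44H\epsilon .$$

There are therefore three regimes.

| Regime | $\Psi(K,\ell)$ | Attained by |
|---|---|---|
| $K\le\min(H\gamma^{-\ell},H^2)$ | $\gamma^\ell H$ | PSDP |
| $\gamma^\ell\ge1/H$ and $K\ge H\gamma^{-\ell}$ | $H^2/K$ | Theorem 2 with period 1 |
| $\gamma^\ell\le1/H$ and $K\ge H^2$ | $\gamma^\ell H^3/K$ | Theorem 2 with period $\ell$ |

Theorem 3 also gives an exponential separation at a fixed discount. Take two actions and $\gamma=0.99$, and let $\epsilon\to0$. PSDP reaches loss $O(\epsilon)$ with $O(\log(1/\epsilon))$ evaluations. Since $4\log_2(1/\gamma)<0.06$, any algorithm with bounded period needs $\Omega(\epsilon^{-0.94})$ evaluations.

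Our last result shows that the separation does not depend on adversarial errors. A *batch learner* works in $K$ rounds. In each round it uses its earlier data to choose a list of policies and lengths, and it observes one trajectory from $\mu$ for each. It sees at most $B$ states in total and may process them in any way.

**Theorem 4.** *Let $\gamma\ge\frac12$, $K\ge H+\ell$, $B\ge1$ and $n=\lceil\log_2(4B)\rceil$. For every batch learner that returns a policy of period $\ell$, there is an MDP with two actions, $\rho=\mu$ and $C=1$ on which its expected loss is at least*
$$\frac{\gamma^{\ell+2n}H^2}{40\,nK}.$$
*This holds although the learner is given a partition of the states into $d=(K+2)n$ cells such that, on the support of $\mu$, every target in (1) depends only on the cell and the action.*

On these instances, averaging truncated returns within cells performs one evaluation per round, with $\mathbb E\|e\|_{2,\mu}\le\epsilon$, from $\mathrm{poly}(d,H,1/\epsilon)$ samples. The proofs of Theorems 1 and 2 are linear in the error norms, so both theorems apply in expectation. For $n\le H$, a loss $\Delta$ thus takes $O(H\log(H/\Delta))$ rounds with a long period, and $\tilde\Omega(H^2/\Delta)$ rounds in the worst case with a stationary policy.

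## 3 Discussion

The obstacle behind the lower bounds is simple. An action may look optimal and yet lead to states that $\mu$ does not cover. The estimates at those states can copy the estimates at covered states. Correcting the policy at a covered state then also changes it at the copies, which can ruin the first action.

Backward induction avoids this, because it never changes a rule on which an earlier evaluation relied. A periodic policy must reuse its rules, so each correction can force another one.

For stationary policies, faster rates than $1/\sqrt K$ were known under stronger control of the errors. The $1/K$ bound of Vieillard et al. (2020) weights the errors by the occupancy of the returned policy. The geometric rates of Xiao (2022) and Yuan et al. (2023) use max-norm errors or coverage of the iterates. Theorem 3 shows that a geometric rate requires some assumption beyond (1) and $C\le2$. Johnson et al. (2023) prove a lower bound of order $\gamma^K$ for exact policy mirror descent.

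Non-stationarity is known to help for other reasons elsewhere. Under partial observation, good stationary policies may not exist (Singh et al., 1994; Sinha et al., 2024). In general-sum games, stationary equilibria are hard to compute (Daskalakis et al., 2023). In Theorem 4 there is one agent, computation is free, and an optimal stationary policy is a function of the given cells.

Several tools are borrowed.

- The linear weight update is that of Prod (Cesa-Bianchi et al., 2007), and it is related to the reward-weighted update of Dayan and Hinton (1997).
- Tilting the weights by a prediction comes from optimistic online learning (Rakhlin and Sridharan, 2013).
- Revealing one link of a chain per query goes back to Nemirovski and Yudin (1983).
- Hiding latent states behind random names is used by Foster et al. (2022) and Krishnamurthy et al. (2025).

The new ingredients are a convex potential that passes through the Bellman equation and around the period without loss, and a chain whose delays are tuned to the period.

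Our results have some limits. The policies of Theorem 2 are randomized and depend on many past estimates, so $\ell$ measures their period and not their storage. Theorem 2 needs the covered policy to be optimal, whereas the $1/\sqrt K$ bounds compete with any covered policy. The lower bounds do not apply if exact greedy steps are available at all states. Nor do they apply if accuracy can be demanded under each iterate's own distribution, as in Conservative Policy Iteration (Kakade and Langford, 2002).

## 4 Proof of Theorem 2

Let $D=\sum_{t\ge0}\gamma^t\rho P_*^t$. By the Cauchy–Schwarz inequality, every function $e$ satisfies
$$\rho P_*^te\le C\|e\|_{2,\mu}\quad\text{for all }t,\qquad De\le CH\|e\|_{2,\mu}. \tag{2}$$
We first define the potential and control the baseline. We then prove a regret bound in each state and propagate it along $\pi_*$.

For $y\le1$ let $\varphi(y)=-\ln(1-y/2)$. This function is convex, with $0<\varphi'\le1$ and $\varphi(y)\ge y/2$. For $\beta\le\alpha$ define
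$$\Phi(\alpha,\beta)=\min\{\kappa+\varphi(\beta-\kappa):\ \kappa\ge(\alpha-1)^+\}.$$

**Lemma 1 (potential).**

(a) *The minimum is attained at $\kappa=(\alpha-1)^+$.*

(b) *$\Phi$ is convex, $\Phi(0,0)=0$ and $\Phi(\alpha,\beta)\ge\beta/2$.*

(c) *If $s\ge0$, $\alpha'\le\alpha+s$ and $\beta'\le\beta+s$, with $\beta'\le\alpha'$, then $\Phi(\alpha',\beta')\le\Phi(\alpha,\beta)+s$.*

*Proof.* The objective is nondecreasing in $\kappa$ because $\varphi'\le1$, which gives (a). The objective is jointly convex and the constraints on $(\alpha,\beta,\kappa)$ are convex, so $\Phi$ is convex. The objective is also at least $\kappa+(\beta-\kappa)/2\ge\beta/2$. For (c), if $\kappa$ is optimal for $(\alpha,\beta)$, use $\kappa+s$ for $(\alpha',\beta')$. ∎

Let $e_k$ be the error of the $k$-th evaluation of PSDP. Let $u$ and $\bar e$ be the averages of $u_k$ and $e_k$ over $N<k\le N+h$. Then $0\le u\le v_*$ and $|\hat u-u|\le\bar e$. Write $\delta=T_*u-u$, with positive and negative parts $\delta^+$ and $\delta^-$.

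**Lemma 2 (baseline).** *We have $\rho(v_*-u)+2D\delta^-\le8CH\epsilon+2\gamma^NH$.*

*Proof.* Since $\pi_k$ is greedy for $\hat q_k$, we have $u_k\ge T_*u_{k-1}-2e_k$. Hence $v_*-u_k\le\gamma P_*(v_*-u_{k-1})+2e_k$. By induction and (2),
$$\rho P_*^t(v_*-u_k)\le\gamma^kH+2CH\epsilon\qquad\text{for all }t,k. \tag{3}$$
As rewards are nonnegative, the case $t=0$ is Theorem 1.

Averaging $u_k\ge T_*u_{k-1}-2e_k$ over $N<k\le N+h$ gives
$$\delta\le\frac\gamma hP_*(u_{N+h}-u_N)+2\bar e\le\frac1hP_*(v_*-u_N)+2\bar e .$$
The right side is nonnegative, so (2) and (3) yield $D\delta^+\le\gamma^NH+4CH\epsilon$. Moreover $D\delta=\rho(v_*-u)\ge0$, so $D\delta^-\le D\delta^+$. The quantity to be bounded equals $D\delta^++D\delta^-$, which is at most $2D\delta^+$. ∎

A superscript $j$ refers to sweep $j$. We write $\langle\sigma_t,f\rangle(x)=\sum_a\sigma_t(a|x)f(x,a)$.

**Lemma 3 (regret).** *At every state, for every $t<\ell$ and every action $a$,*
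$$\sum_{j=1}^J\Phi\big(\langle\sigma^j_t,\hat\alpha^j_t\rangle,\langle\sigma^j_t,\hat\beta^j_t\rangle\big)\le\ln|A|+\sum_{j=1}^J\Phi\big(\hat\alpha^j_t(a),\hat\beta^j_t(a)\big).$$

*Proof.* Fix the state, $t$ and the sweep, and drop these indices. Let $S$ and $S'$ be the total weights before and after the sweep, and let $R=\sum_aw(a)e^{-\kappa(a)}$. Then
$$\frac SR=\langle\sigma,e^{\kappa}\rangle\ge e^{\langle\sigma,\kappa\rangle},\qquad\frac{S'}R=1-\tfrac12\langle\sigma,\hat\beta-\kappa\rangle .$$
Since $\langle\sigma,\kappa\rangle\ge(\langle\sigma,\hat\alpha\rangle-1)^+$, it follows that
$$\ln\frac S{S'}\ge\langle\sigma,\kappa\rangle+\varphi\big(\langle\sigma,\hat\beta\rangle-\langle\sigma,\kappa\rangle\big)\ge\Phi\big(\langle\sigma,\hat\alpha\rangle,\langle\sigma,\hat\beta\rangle\big).$$
Sum over the sweeps. The initial total weight is $|A|$. The final total weight is at least the weight of $a$, which by Lemma 1(a) equals $\exp\big(-\sum_j\Phi(\hat\alpha^j(a),\hat\beta^j(a))\big)$. ∎

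Within a sweep, let $g_t=T_{\sigma_t}\cdots T_{\sigma_{\ell-1}}0$ and $g_\ell=0$, so that $0\le g_t\le v_t$. Define the exact quantities
$$\alpha_t=\frac{u-Qg_{t+1}}{b_t},\qquad\beta_t=\frac{u-Qv_{t+1}}{b_t},\qquad F_t=b_t\,\Phi\Big(\frac{u-g_t}{b_t},\frac{u-v_t}{b_t}\Big).$$
For $t<\ell$ we have $F_t=b_t\Phi(\langle\sigma_t,\alpha_t\rangle,\langle\sigma_t,\beta_t\rangle)$.

**Lemma 4 (propagation).** *We have $F_\ell\le F_0$, and for $t<\ell$,*
$$b_t\,\Phi\big(\alpha_t(\cdot,\pi_*),\beta_t(\cdot,\pi_*)\big)\le\delta^-+\gamma P_*F_{t+1}.$$

*Proof.* Since $b_t=\gamma b_{t+1}$,
$$\alpha_t(\cdot,\pi_*)=-\frac\delta{b_t}+P_*\frac{u-g_{t+1}}{b_{t+1}},\qquad\beta_t(\cdot,\pi_*)=-\frac\delta{b_t}+P_*\frac{u-v_{t+1}}{b_{t+1}} .$$
Lemma 1(c) and Jensen's inequality give the displayed bound.

For the first claim, convexity and $\Phi(0,0)=0$ give $\gamma^\ell\Phi(\alpha,\beta)\ge\Phi(\gamma^\ell\alpha,\gamma^\ell\beta)$. Hence
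$$F_0\ge H\,\Phi\Big(\frac{u-g_0}H,\frac{u-v_0}H\Big)=H\varphi\Big(\frac{u-v_0}H\Big)=F_\ell .$$
The two equalities use Lemma 1(a), together with $u-g_0\le u\le H$ and $v_\ell=v_0$. ∎

We can now finish the proof. Since $Qg_{t+1}\le Qv_{t+1}$, the error of $\max(\hat p_t,\hat f_t)$ as an estimate of $Qv_{t+1}$ is at most the sum of the errors of the two evaluations. Let $\eta_t$ be that sum plus $\bar e$. Then $\|\eta_t\|_{2,\mu}\le3\epsilon$, and both $b_t|\hat\alpha_t-\alpha_t|$ and $b_t|\hat\beta_t-\beta_t|$ are at most $\eta_t$.

Apply Lemma 3 with $a=\pi_*(x)$ and multiply by $b_t/J$. Use Lemma 1(c) on both sides to pass to the exact quantities, and then use Lemma 4. With bars denoting averages over the sweeps,
$$\bar F_t\le\gamma P_*\bar F_{t+1}+\frac{b_t\ln|A|}J+\delta^-+2\bar\eta_t\quad(t<\ell),\qquad\bar F_\ell\le\bar F_0 .$$
These functions are bounded, so we may iterate around the period indefinitely. Since $\sum_{s\ge0}\gamma^sb_{s\bmod\ell}=\ell\gamma^\ell H/(1-\gamma^\ell)$, inequality (2) gives
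$$\rho\bar F_0\le\frac{\ell\gamma^\ell H\ln|A|}{(1-\gamma^\ell)J}+D\delta^-+6CH\epsilon .$$
By Lemma 1(b), $u-v_0\le2F_0$ in every sweep. The expected loss is therefore at most $\rho(v_*-u)+2\rho\bar F_0$, and Lemma 2 completes the proof. ∎

**Proof of Corollary 1.** The lower bound is Theorem 3, because $\gamma^H\ge\frac14$ for $\gamma\ge\frac12$. For the upper bound take $N=\lceil H\ln(1/\epsilon)\rceil$, so that $\gamma^N\le\epsilon$ and $N+h\le K/4$. If $\ell\ge N$, run $N$ steps of PSDP and fill the rest of the period arbitrarily. Otherwise the following bounds hold, each with an additional term of at most $22CH\epsilon$.

- Theorem 1 gives $\gamma^\ell H$.
- Theorem 2 with period 1 and $J=\lfloor K/4\rfloor$ gives $16H^2\ln|A|/K$. A stationary policy also has period $\ell$.
- If $\ell\ge H$, Theorem 2 with $J=\lfloor K/(4\ell)\rfloor$ gives $32\ell^2\gamma^\ell H\ln|A|/K$, where $\ell\le H\ln(1/\epsilon)$.

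If $\ell<H$, then $\gamma^\ell H\ge\frac12$, so the second term of $\Psi$ is at most twice the third. ∎

## 5 Proof of Theorem 3

We build an MDP on a set $Z$ of latent states, containing a chain of *types* $0,\dots,K+1$. We show that a periodic policy that cannot recognize type 0 has a large loss, and that an evaluation need reveal only one new type. We then hide the latent states behind random names.

### 5.1 The latent MDP

Let $W=\max(\lceil H\rceil,n)$. Let $0=c_0<c_1<\cdots$ be the multiples of $n$ whose remainder modulo $\ell$ is less than $W$. For $0\le p\le K$ define the *delay* $\tau_p=c_{p+1}-c_p$. Call $p$ *short* if $\tau_p=n$ and *long* otherwise. Let $L$ be the number of long types.

If $\ell\le W$, all types are short. Otherwise each interval $[i\ell,i\ell+W)$ contains at least $\lfloor W/n\rfloor\ge W/(2n)$ of the $c_p$, and only the last of them can be long. In both cases
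$$\tau_p\le\ell+n,\qquad L\le2n(K+1)/W. \tag{4}$$
Set $\omega_p=\frac1{4(K+1)}$ for short $p$ and $\omega_p=\frac1{4L}$ for long $p$. Then $\sum_p\omega_p\le\frac12$.

Time is divided into *frames* of $n$ steps. Each frame has an independent *draw*, which equals $p\in\{0,\dots,K\}$ with probability $\omega_p$ and $\bot$ otherwise. Earlier frames may have scheduled *tests* for it.

- If the draw is $p$, the frame is *genuine* and has type $p$.
- If the draw is $\bot$ and some test is scheduled, the frame is a *test*, of the largest scheduled type.
- Otherwise the frame is *idle* and has type $\bot$.

Scheduled tests that are not run in their frame are dropped.

Each step has an independent uniform *key* in $A$. A frame is *played right* if every action in it equals the current key. A frame of type $K+1$ always counts as played right. Actions have two effects.

1. A genuine frame of type $p$ that starts at time $t$ and is **not** played right schedules a test of type $p+1$ for the frame starting at time $t+\tau_p$.
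2. A test that **is** played right causes permanent *failure*.

The reward is 1 before failure and 0 afterwards. Frames continue in the same way after failure.

A latent state records the position in the frame, the type and kind of the frame, and the key. It also records whether a wrong action has occurred in the frame, the pending tests with their remaining delays, and whether failure has occurred. The set $Z$ of latent states is finite.

Call a state *clean* if it lies in a genuine or idle frame, with no wrong action in that frame, no pending test and no failure. Playing the key keeps the state clean and earns the maximal value $H$. We may thus choose $\pi_*$ to play the key in clean states. Let $\nu_*$ be the law on clean states under which the position and key are uniform and the type is an independent draw. Then $\nu_*P_*=\nu_*$.

For $0\le k\le K$, the *view* $\lambda_k(z)$ shows the position in the frame. If the type lies in $\{K+1-k,\dots,K+1\}$, it also shows the type and the key. It shows nothing else. In particular, it does not distinguish a test from a genuine frame of the same type. Note that $\lambda_{k-1}$ is a function of $\lambda_k$.

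### 5.2 The loss of a periodic policy

**Lemma 5.** *If $\sigma$ has period $\ell$ and depends on the state only through $\lambda_K$, then*
$$\nu_*(v_*-v_\sigma)\ge\frac{\gamma^{4W}}{2^{11}n^2}\,\Psi(K,\ell).$$

*Proof.* Let $s_p(t)$ be the probability that a frame of type $p$ starting at time $t\ge0$ is played right. It depends neither on the past nor on whether the frame is a test, and it is $\ell$-periodic in $t$. We have $s_{K+1}=1$. Since the keys of type 0 are not shown, $s_0=|A|^{-n}\le\frac12$. Put
$$x_{p,t}=(1-s_p(t))\,s_{p+1}(t+\tau_p)\ \ge\ s_{p+1}(t+\tau_p)-s_p(t).$$

Fix $0\le i<W$ and let $t_p=i+(c_p\bmod\ell)<2W$. Since $t_p+\tau_p\equiv t_{p+1}\pmod\ell$, the lower bounds telescope, and $\sum_{p=0}^Kx_{p,t_p}\ge\frac12$. Different values of $i$ use different pairs $(p,t_p)$. Hence
$$\sum_{p=0}^K\sum_{t<2W}x_{p,t}\ge W/2 .$$
Either the short types or the long types contribute at least $W/4$ to this sum. Call that set $I$, and let $S=\sum_{p\in I}\sum_{t<2W}\omega_px_{p,t}$. By (4),
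$$S\ge\frac H{32K}\ \text{ if $I$ is the short set},\qquad S\ge\frac{H^2}{64nK}\ \text{ if $I$ is the long set}. \tag{5}$$

We now turn $S$ into a probability of failure. Condition on the frames starting at times congruent to $i$ modulo $n$. Each residue has probability $1/n$. Let $S_i$ be the part of $S$ with $t\equiv i\pmod n$.

For each frame start $t\ge0$ and each type $p$, sample in advance independent Bernoulli$(s_p(t))$ variables $G_{p,t}$ and $R_{p,t}$. They decide whether the frame is played right if it turns out to be, respectively, a genuine frame or a test of type $p$. The event
$$E^0_{p,t}=\{\text{the draw at $t$ is }p,\ \ G_{p,t}=0,\ \ R_{p+1,t+\tau_p}=1\}$$
has probability $\omega_px_{p,t}$. Two distinct events of this form are disjoint if their times agree, and independent otherwise.

Let $E_{p,t}\subseteq E^0_{p,t}$ impose two further conditions. The draw at $t+\tau_p$ is $\bot$, and no frame at a time $t'\ne t$ has a draw $p'$ with $t'+\tau_{p'}=t+\tau_p$. These conditions are independent of each other and of $E^0_{p,t}$, and each has probability at least $\frac12$. On $E_{p,t}$, the test of type $p+1$ is run and played right, so failure has occurred by time $t+\tau_p+n$.

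Let $Y$ count the events $E_{p,t}$ that occur, over $p\in I$ and frame starts $0\le t<2W$. Then $\mathbb EY\ge S_i/4$ and $\mathbb EY^2\le S_i+S_i^2$. The second moment inequality gives
$$\Pr(Y>0)\ge\frac{S_i}{16(1+S_i)}\ge\frac{\min(1,S_i)}{32}.$$
Averaging over $i$, the unconditional probability is at least $\min(1,S)/(32n)$.

When $Y>0$, failure occurs by time $4W$ in the short case and by time $4W+\ell$ in the long case. Failure by time $t$ costs at least $\gamma^tH$. Together with (5), this proves the lemma. ∎

### 5.3 What one evaluation reveals

**Lemma 6.** *Let $1\le k\le K$. Suppose that $\sigma_0,\dots,\sigma_{m-1}$ and $v$ depend on the state only through $\lambda_{k-1}$, and let $q=QT_{\sigma_0}\cdots T_{\sigma_{m-1}}v$. If $z$ and $z'$ are clean and $\lambda_k(z)=\lambda_k(z')$, then $|q(z,a)-q(z',a)|\le\epsilon/2$ for every $a$.*

*Proof.* Let $p_0=K+2-k$. Call the types $p\ge p_0$ *visible*; these are the types shown by $\lambda_{k-1}$. A clean state of type at least $p_0-1$ is determined by $\lambda_k$. We may therefore assume that $z$ and $z'$ have the same position, and that each has type $\bot$ or a type at most $p_0-2$. Neither initial frame can then schedule a visible test.

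Run the process from $(z,a)$ and from $(z',a)$ with the same future draws, keys and action randomness. By induction on the frames, the two runs have the same views $\lambda_{k-1}$, the same actions and the same pending visible tests. Indeed, later genuine frames are identical in the two runs. On a draw $\bot$, the largest scheduled type has priority, so either both runs perform the same visible test or neither shows a type.

Thus the terminal terms involving $v$ agree, and so do the failures caused by visible tests. If failures caused by the other tests were ignored, the two values would be equal.

The keys of any other test are independent of the actions taken in it, so it is played right with probability $|A|^{-n}$. Counting these failures lowers each of the two values by an amount between $0$ and $\sum_t\gamma^tH|A|^{-n}=H^2|A|^{-n}\le\epsilon/2$. ∎

### 5.4 Hiding the states

Choose a rational $\zeta>0$ with $\zeta|Z|\le1$ and $H\sqrt\zeta\le\epsilon/4$. Let $\nu=(1-\zeta)\nu_*+\zeta\,\mathrm{Unif}(Z)$. Take $M$ large, with every $M\nu(z)$ an integer, and let $X=\{1,\dots,M\}$. Choose $\chi:X\to Z$ uniformly among the maps with $|\chi^{-1}(z)|=M\nu(z)$ for all $z$.

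In the MDP on $X$, the pair $(x,a)$ earns the reward of $(\chi(x),a)$. It draws $z'$ from the latent kernel and moves to a uniform element of $\chi^{-1}(z')$. The policy $\pi_*\circ\chi$ is optimal. The uniform distribution $\rho=\mu$ on $X$ corresponds to $\nu$.

We have $\nu P_*^t=(1-\zeta)\nu_*+\zeta\theta_t$ for some distribution $\theta_t$. Since $\nu(z)\ge\zeta/|Z|$,
$$C\le1+\sup_t\Big(\sum_z\frac{\zeta^2\theta_t(z)^2}{\nu(z)}\Big)^{1/2}\le1+\sqrt{\zeta|Z|}\le2 .$$

For a function $F$ on $X$, let $F^\chi(z)$ be its mean over the fiber $\chi^{-1}(z)$. Let $F^{(k)}(z)$ be its mean over the larger set $\{x:\lambda_k(\chi(x))=\lambda_k(z)\}$. We apply both operations to decision rules, action by action.

Each new state is uniform in its fiber. Hence the target in (1) at $(x,a)$ equals the latent target of $(\sigma^\chi,v^\chi)$ at $(\chi(x),a)$. Likewise $\rho v_\sigma=\nu v_{\sigma^\chi}$.

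**Lemma 7.** *Suppose that $(\sigma,m,v)$ is determined by $\lambda_k\circ\chi$ and by randomness independent of $\chi$. Then the latent values of $(\sigma^\chi,v^\chi)$ and $(\sigma^{(k)},v^{(k)})$ differ in max norm by at most*
$$\xi_M=(H^2|A|+H)\sum_z(M\nu(z))^{-1/2}$$
*in expectation. The same holds for their action values.*

*Proof.* Given $\lambda_k\circ\chi$, the fiber of $z$ is a uniformly random subset, of size $M\nu(z)$, of the states with the same view. For $F$ with values in $[0,1]$, the variance bound for sampling without replacement gives $\mathbb E|F^\chi(z)-F^{(k)}(z)|\le(M\nu(z))^{-1/2}$.

Apply this to $v/H$ and to each $\sigma_t(a|\cdot)$. Changing the rule at time $t$ by at most $\Delta$ in total variation at every state changes the values by at most $\gamma^tH\Delta$. Summing over $t$, $z$ and $a$ gives the bound. ∎

We now define the *ideal answer* to the $k$-th evaluation $(\sigma,m,v)$. Let $q$ be the latent target of $(\sigma^{(k-1)},v^{(k-1)})$. At $(x,a)$, return $q(z,a)$, where $z$ is a fixed clean state with view $\lambda_k(\chi(x))$. Return 0 if there is no such state.

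Suppose that the algorithm receives ideal answers. By induction, its $k$-th request is determined by $\lambda_{k-1}\circ\chi$ and its own randomness. The $k$-th answer is determined by $\lambda_k\circ\chi$ and that randomness.

By Lemma 7 and Markov's inequality, with probability at least $1-4K\xi_M/\epsilon$, averaging changes each of the $K$ targets by at most $\epsilon/4$. On this event, Lemma 6 bounds the error at clean states by $3\epsilon/4$. The other states have mass at most $\zeta$ and error at most $H$. Hence every ideal answer satisfies (1).

The actual answers are the ideal ones whenever these satisfy (1), and exact ones otherwise. The actual and ideal runs coincide with probability tending to 1 as $M\to\infty$.

In the ideal run, the output $\sigma$ is determined by $\lambda_K\circ\chi$ and the algorithm's randomness. Lemma 5 applies to $\sigma^{(K)}$. By Lemma 7, the expected loss is at least
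$$(1-\zeta)\frac{\gamma^{4W}}{2^{11}n^2}\Psi(K,\ell)-o(1)\qquad(M\to\infty).$$
This is an average over $\chi$, so some $\chi$ attains it. Since $\gamma^{\lceil H\rceil}\ge\frac18$, we have $\gamma^{4W}\ge2^{-12}\gamma^{4n}$. This gives the first term of the theorem.

For the term $H\epsilon$, take $Z=A$ with independent uniform latent states and reward $\epsilon\mathbf 1[a=z]$. Here $\nu$ is uniform and $C=1$. Repeat the argument with constant views, answering with the target of the averaged request in which the first reward is replaced by $\epsilon/2$. A policy that ignores the state loses $H\epsilon(1-1/|A|)\ge H\epsilon/2$. The worse of the two instances proves Theorem 3. ∎

## 6 Proof of Theorem 4

Sampled trajectories could reveal the scheduled tests, so we use a chain whose observable motion does not depend on the actions.

**The MDP.** Frames of $n$ steps, of types $0,1,\dots,K+1$, follow each other cyclically. One passage through all the types is a *lap*. A *cell* is a pair (type, position), so there are $d=(K+2)n$ cells. Each cell has a fixed key in $\{0,1\}$, drawn independently and uniformly. In type $K+1$ both actions count as right. Failure occurs at the end of a frame that is played right when the preceding frame was not. Rewards are as in Section 5.1.

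Besides the cell, the latent state has three bits. They record a wrong action in the current frame, a wrong action in the preceding frame, and failure. An actual state is a pair (cell, $y$) with $y\in\{1,\dots,8M\}$. A uniformly random map $\chi$ with fibers of size $M$ sends the name $y$ to the three bits. Each transition draws the new name uniformly from the appropriate fiber.

Let $\mu$ be uniform on the states whose three bits are zero. Playing the keys is optimal from these states and preserves $\mu$, so $C=1$. On the support of $\mu$ the cell determines the latent state, which gives the claim about the targets.

**Reduction to policies that see only the cell.** Let $\bar\sigma$ be the learner's output averaged over all names. Condition on the keys, the learner's randomness, the data, and the values of $\chi$ at the at most $B$ observed names. The likelihood of the data depends on $\chi$ only through those values. The rest of each fiber is therefore a uniformly random subset of the unseen names. The proof of Lemma 7 shows that the expected losses of the output and of $\bar\sigma$ differ by $o(1)$ as $M\to\infty$.

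**The loss of $\bar\sigma$.** Define $s_p(t)$ as in Lemma 5, and let
$$U_p(t)=\prod_{j=p}^{K+1}s_j\big(t+(j-p)n\big).$$
Let $\tau$ be the least multiple of $\ell$ with $\tau\ge H$. Then $\tau<H+\ell\le d$.

For $p\le K$ and $0\le t<\tau$, consider the event that a frame of type $p$ starts at time $t$ and is the last frame of its lap not played right. Its probability is $\big(U_{p+1}(t+n)-U_p(t)\big)/d$, and it implies failure by time $\tau+2n$. By periodicity, these probabilities sum to
$$\frac1d\sum_{t<\tau}\big(1-U_0(t)\big)\ge\frac\tau d\,V,\qquad\text{where }V:=\frac1\tau\sum_{t<\tau}\big(1-s_0(t)\big)\in[0,1].$$
At most one of the events occurs in each lap, and the times $t<\tau$ meet at most two laps. Using $\gamma^\tau\ge\gamma^\ell/4$ and $d\le2Kn$, the loss of $\bar\sigma$ is at least
$$\gamma^{\tau+2n}H\,\frac{\tau}{2d}\,V\ge\frac{\gamma^{\ell+2n}H^2}{16\,nK}\,V. \tag{6}$$

**The keys of type 0 remain unknown.** Consider an ideal experiment with two changes. Names are independent and uniform. In round $k$, failure can occur only at the end of a frame of type at least $K+2-k$.

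By induction, the data of the first $k$ rounds then depend only on the keys of types at least $K+1-k$. The output is thus independent of the keys of type 0, and $\mathbb EV=1-2^{-n}\ge\frac34$ in the ideal experiment.

Now compare the joint law of the keys and the data in the two experiments. In the real one, after averaging over $\chi$, a name that is not a repeat is uniform among the unseen names. Repeats have total probability $O(B^2/M)$.

Apart from repeats, the two experiments can be coupled to agree until, in some round $k$, a complete frame of type at most $K+1-k$ is played right. In the ideal experiment, the actions of round $k$ are independent of the keys of such a frame. This event therefore has probability at most $B2^{-n}\le\frac14$.

Hence $\mathbb EV\ge\frac12-o(1)$ in the real experiment. For $M$ large, (6) gives the stated bound on average over the keys and $\chi$, and so for some choice of them. ∎
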